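# Exact Retrieval Dynamics of a Minimal Masked Diffusion Model with Learned Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-layer masked diffusion model trained on random binary sequences can retrieve them from partial observations. Elgorni and Lucibello recently computed its one-step retrieval curve with the replica method. For step-by-step decoding with the learned weights they proposed an approximate closure and left the exact dynamics open.

We characterize the whole learned matrix rigorously, at every load and every regularization strength. It behaves as a regularized projector plus independent Gaussian noise, and each stored pattern adds an explicit rank-one term.

From this we obtain the exact retrieval curve for any fixed number of decoding steps, greedy decoding included. For small steps the recursion becomes an explicit Markovian system of ODEs. We prove that this system describes decoding one token at a time at every positive temperature. It contains the reaction term missing from the earlier closure.

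## 1. Introduction

Masked diffusion language models generate a sequence by filling in masked tokens, in a number of steps chosen at sampling time (Sahoo et al., 2024; Shi et al., 2024). Given part of a training sequence, diffusion language models can reproduce the rest, and so act as associative memories (Pham et al., 2026). Elgorni and Lucibello (2026), hereafter EL, studied this effect in the linear score model (LSM), a single dense layer trained on $M=\alpha L$ random patterns of length $L$.

EL describe one row of the learned matrix by replica equations, from which one-step retrieval follows. They solve step-by-step retrieval for Hebbian weights, but only approximately for learned weights. The difficulty is that every row is trained on all sites. The tokens already generated therefore depend on the data at the site about to be unmasked.

This difficulty is familiar from attractor networks. The pattern stabilities determine the first step of the dynamics, but not the later ones (Krauth et al., 1988). Later steps have been computed for matrices with a closed form, such as the pseudoinverse (Henkel and Opper, 1991), and for rotationally invariant matrices (Opper et al., 2016; Fan, 2022; Kabashima, 2026). Universality theorems cover further matrices under norm and delocalization hypotheses (Dudeja et al., 2023; Wang et al., 2024). To our knowledge, these hypotheses have not been verified for a matrix made of $L$ nonlinear regressions on shared data. Single-site updates are a separate obstacle. For the Sherrington–Kirkpatrick model, Dandi et al. (2025) solved the block dynamics and conjectured that small blocks reproduce the sequential one.

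We solve the retrieval problem for the LSM with binary patterns and the exact masked loss. The paper is organized as follows.

- Section 2 defines the model and the decoding schedules.
- Section 3 proves the replica equations of EL and identifies the limit of the full weight matrix.
- Section 4 gives the exact dynamics for a fixed number of steps and for step-by-step decoding. It also shows that the closure of EL is not exact.

The main proofs are in the appendices. One case remains open. At temperature exactly zero we treat every fixed number of steps and the limit of many steps, but not the schedule with exactly one token per step.

## 2. The Linear Score Model

The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{\pm1\}^L$, with $M/L\to\alpha\in(0,\infty)$. Let $X_{\mu j}=\xi^\mu_j/\sqrt L$, with rows $X^\mu$ and columns $X_j$, and let $Q=X^\top X$. We write $\operatorname{tr}=L^{-1}\operatorname{Tr}$ and $\langle v,v'\rangle=v\cdot v'/L$.

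Masked tokens have the value $0$. We use the revealed fraction $s$ as time, so $s=1-t$ in the notation of EL. Let $\sigma$ be the logistic function and $\psi=-\log\sigma$. For $\lambda\ge0$, the row $\hat W_i$ minimizes

$$\mathcal L_i(w)=\sum_{\mu}\mathbb E_{s,\eta}\,\psi\Big(\xi_i^\mu\sum_jX_{\mu j}\eta_jw_j\Big)+\frac\lambda2\|w\|^2,\qquad w_i=0. \tag{1}$$

Here $s$ is uniform on $[0,1]$ and the $\eta_j$ are independent Bernoulli$(s)$ variables. This is $M$ times the objective in Eqs. (6)–(7) of EL. A unique minimizer exists outside an exponentially unlikely event, on which we set $\hat W=0$. Put $\hat J=\hat W/\sqrt L$.

To retrieve a pattern $\xi^\nu$, order the sites uniformly at random and reveal the first $s_0L$ of them, where $0<s_0<1$. A **schedule** is a sequence $s_0<s_1<\dots<s_K=1$, and its mesh is its largest increment. At step $k$, the sites with rank in $(s_kL,s_{k+1}L]$ are drawn independently from the current state $x$, with

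$$\mathbb P(x_i=1)=\sigma\big((\hat Jx)_i/\tau\big).$$

The value $\tau=0$ is greedy decoding. Step-by-step retrieval reveals one site per step. We track

$$m^L(s)=\frac1L\sum_{\operatorname{rank}(i)\le sL}\xi^\nu_ix_i ,$$

so that the final magnetization is $m_{\rm out}=m^L(1)$.

## 3. The Trained Weights

With $z$ standard normal, let

$$\ell(\Delta,q)=\mathbb E_{s,z}\,\psi\big(s\Delta+\sqrt{s(1-s)q}\,z\big).$$

Primes on $\ell$ denote derivatives in $\Delta$. Given $q,\delta>0$, let $a(\phi)$ solve $a=-\delta\,\ell'(\phi+a,q)$. Then $\phi+a(\phi)$ is the proximal map of EL. The function $a$ is positive and bounded, and $-1<a'<0$. For $\phi\sim\mathcal N(0,q)$ set

$$\bar a=\mathbb Ea(\phi),\qquad p=-\mathbb Ea'(\phi),\qquad \Lambda=\lambda+2\alpha\,\mathbb E\,\partial_q\ell(\phi+a(\phi),q).$$

The saddle point equations of EL read

$$q=\alpha\,\mathbb Ea(\phi)^2,\qquad \delta\Lambda=1-\alpha p. \tag{2}$$

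From their solution we define

$$\kappa=1-\alpha p,\qquad d=\frac{\kappa(1-p)}p,\qquad g(\phi)=\phi+\frac{a(\phi)}p,\qquad \gamma=\mathbb Eg=\frac{\bar a}p,\qquad \omega^2=\operatorname{Var}g .$$

These constants are positive, and $\mathbb Eg'=0$. Finally, let

$$\Pi=\frac d\kappa(Q+d)^{-1},\qquad Y=Q^{1/2}(Q+d)^{-1}.$$

**Theorem 1.** *Let $\alpha>0$ and $\lambda\ge0$. All limits below are in probability.*

1. *Eq. (2) has a unique solution with $q,\delta>0$. For each row, $\|\hat W_i\|^2/L\to q$, and the empirical law of the stabilities $\xi^\mu_iX^\mu\cdot\hat W_i$ tends to the law of $\phi+a(\phi)$.*
2. *The operator norm of $\hat J$ is bounded in probability. Normalized traces of words in $\hat J,\hat J^\top,Q$ have the same limits as when $X$ is Gaussian and $\hat J$ is replaced by*
$$\gamma(I-\Pi)+\omega\,\Gamma Y, \tag{3}$$
*where $\Gamma$ is an independent $L\times L$ matrix with iid $\mathcal N(0,1/L)$ entries.*
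3. *Let $\circ$ mark quantities computed without the pattern $\xi=\xi^\nu$, and let $\mathbf a_i=\xi_i\,a\big(\xi_i(\hat J^\circ\xi)_i\big)$. Then*
$$\Big\|\hat J-\hat J^\circ-\tfrac1L\,\mathbf a\,(\Pi^\circ\xi)^\top\Big\|\to0. \tag{4}$$

Part 1 confirms the prediction of EL. Parts 2 and 3 describe the correlations between rows, which a one-row computation cannot see. The proof is in Appendices A–C.

## 4. Retrieval Dynamics

### 4.1. The Effective Field

Let $\pi(z)=\sum_n\pi_nz^n$ be the solution, analytic near $0$ with $\pi_0=1$, of the cubic equation

$$\gamma z\,\pi^2(1-\kappa\pi)=(1-\pi)\,(d/\kappa+\kappa\pi). \tag{5}$$

Define coefficients $q_n$ by

$$\sum_{n\ge0}q_nz^{n+1}=(1-\pi)\Big(\gamma+\frac{\omega^2}{\gamma\pi}\Big). \tag{6}$$

One finds $\pi_1=-\alpha p\bar a/(1-\alpha p^2)$ and $q_0=q$.

The field on a masked site, multiplied by the target token, will have the form

$$h=\phi+\beta\,a(\phi_*)+\rho,\qquad (\phi_*,\phi)\sim\mathcal N\left(0,\begin{pmatrix}q&r\\ r&V\end{pmatrix}\right). \tag{7}$$

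Here $\beta$ is the signal amplitude and $\rho$ is a reaction term. With $f(h)=\tanh(h/2\tau)$, define

$$\bar f=\mathbb Ef(h),\qquad \chi=\mathbb Ef'(h),\qquad \chi_*=\beta\,\mathbb E[f'(h)\,a'(\phi_*)]. \tag{8}$$

For $\tau=0$, $f$ is the sign function and $f'$ is twice a Dirac mass. The averages still make sense, because we will show that $V>r^2/q$.

### 4.2. A Fixed Number of Steps

Put $\epsilon_k=s_{k+1}-s_k$. We build matrices $G$ and $\mathsf C$ indexed by $*,0,1,\dots$, where $*$ stands for the target. Starting from $m^{(0)}=s_0$, set

$$\mathsf C_{**}=1,\qquad \mathsf C_{k*}=\mathsf C_{*k}=m^{(k)},\qquad \mathsf C_{kl}=s_{\min(k,l)},$$

$$G_{kl}=\epsilon_l\chi^{(l)}\quad(0\le l<k),\qquad G_{k*}=\sum_{0\le l<k}\epsilon_l\chi_*^{(l)} .$$

All other entries of $G$ vanish. Let

$$\Sigma=\sum_{n,n'\ge0}q_{n+n'}\,G^n\,\mathsf C\,(G^\top)^{n'}. \tag{9}$$

At step $k$, evaluate Eq. (8) with

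$$\beta=(\pi(G)\mathsf C)_{k*},\qquad \rho=-\gamma\,\pi(G)_{k*},\qquad r=\Sigma_{k*},\qquad V=\Sigma_{kk}. \tag{10}$$

This gives $\bar f^{(k)},\chi^{(k)},\chi_*^{(k)}$, and we set $m^{(k+1)}=m^{(k)}+\epsilon_k\bar f^{(k)}$. Since $G$ is strictly triangular, the sums are finite and the recursion is explicit.

**Theorem 2.** *For every $\alpha>0$, $\lambda\ge0$, $\tau\ge0$ and every fixed schedule, the recursion is well defined and $m^L(s_k)\to m^{(k)}$ in probability.*

The proof is in Appendix D. For $K=1$ we have $\beta=s_0$, $\rho=0$ and $r=V=qs_0$. This recovers the one-step formula, Eqs. (16) and (28) of EL.

### 4.3. Step-by-Step Retrieval

For small steps, the two-time matrices can be replaced by one-time variables $(m_n,u_n,v_n)_{n\ge0}$. They satisfy

$$\dot m_0=\bar f,\qquad u_0=0,\qquad \dot v_0=1,$$

and, for $n\ge1$,

$$\begin{aligned}
\dot m_n&=\chi\,m_{n-1}+\chi_*\mathbf 1_{n=1},\\
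\dot u_n&=\chi\,u_{n-1}+\chi_*\mathbf 1_{n=1},\\
\dot v_n&=2\big(\chi\,v_{n-1}+\chi_*m_{n-1}+\bar f\,u_n\big).
\end{aligned} \tag{11}$$

At time $s_0$ we have $m_0=v_0=s_0$, and all other variables vanish. The system is closed by Eq. (8) with

$$\beta=\sum_n\pi_nm_n,\qquad \rho=-\gamma\sum_n\pi_nu_n,\qquad r=\sum_nq_nm_n,\qquad V=\sum_nq_nv_n. \tag{12}$$

**Theorem 3.** *Let $\alpha>0$ and $\lambda\ge0$. For every $\tau\ge0$, Eqs. (11)–(12) have a unique solution on $[s_0,1)$ with $V>r^2/q$, in the weighted $\ell^1$ space of Appendix E. The function $m_0$ extends continuously to $s=1$. Moreover:*

1. *If $\tau>0$, then for step-by-step retrieval*
$$\sup_{s_0\le s\le1}|m^L(s)-m_0(s)|\to0\quad\text{in probability.}$$
*The same holds for any sequence of schedules whose mesh tends to $0$.*
2. *For every $\tau\ge0$, the limit $m^{(K)}$ of Theorem 2 tends to $m_0(1)$ as the mesh tends to $0$. The value $m_0(1)$ is continuous in $\tau$ at $\tau=0$.*

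The proof is in Appendix E. The closure has countably many variables. On compact subintervals of $[s_0,1)$, iterated integration bounds the $n$-th ones by $C^n/n!$, so the series (12) converge rapidly.

### 4.4. Comparison with the Surrogate Closure

The surrogate closure, Eq. (36) of EL, is obtained from Eqs. (11)–(12) by setting $\pi\equiv1$, $q_n=q\bar a^n$ and $u_n\equiv0$. It therefore has $\beta=m_0$ and $\rho=0$. In the exact system $\dot\rho(s_0)=-\gamma\pi_1\chi_*<0$, so a reaction opposing the target appears at once. The difference is visible in the magnetization.

**Corollary 4.** *For every $\alpha>0$ and $\lambda\ge0$, as $\tau\to\infty$,*

$$m_0(1)-m_{\rm out}^{\rm surrogate}=-\frac{\alpha\,p(2-p)\,\bar a^2}{8(1-\alpha p^2)}\,\frac{s_0(1-s_0)^2}{\tau^2}+O(\tau^{-3}).$$

*In particular, the surrogate closure is not exact at any load.*

*Proof.* Let $\varepsilon=1/2\tau$. Up to $O(\varepsilon^3)$ we have $\bar f=\varepsilon(\bar a\beta+\rho)$, $\chi=\varepsilon$ and $\chi_*=-\varepsilon p\beta$. Up to $O(\varepsilon^2)$ this gives

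$$m_1=\varepsilon(1-p)s_0(s-s_0),\qquad u_1=-\varepsilon p\,s_0(s-s_0),$$

and the terms with $n\ge2$ contribute $O(\varepsilon^2)$ to $\beta$ and $\rho$. Hence

$$\dot m_0=\varepsilon\bar a\,m_0+\varepsilon^2\pi_1\bar a(2-p)s_0(s-s_0)+O(\varepsilon^3).$$

The surrogate satisfies the same equation without the second term. Integrate the difference. ∎

## 5. Conclusions

We have determined the retrieval dynamics of the trained LSM. The memory created by training is encoded in the cubic equation (5), whose coefficients come from the one-row saddle point. This makes a one-time Markovian closure possible.

For greedy decoding, the limits of many steps and of vanishing temperature agree. We expect their common value also to describe greedy decoding with one token per step, but our coupling argument needs $\tau>0$. Extending Theorem 1 to structured patterns is another open problem.

## Appendix A. One Row of the Weight Matrix

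Constants $c,C>0$ do not depend on $L$. In Appendices A–C, $O(\epsilon)$ denotes a quantity whose $L^r$ norm is at most $C_r\epsilon$ for every $r<\infty$, uniformly in the indices. The symbol $o(\cdot)$ refers to convergence in probability. Unmarked norms are Euclidean or operator norms. For standard concentration inequalities see Boucheron et al. (2013).

We work on the event that $\|X\|\le C$ and $|Q_{jk}|\le\epsilon_0$ for all $j\ne k$, where $\epsilon_0$ is a small constant. Its complement has probability at most $e^{-cL}$. It is negligible because all quantities are polynomially bounded.

Flipping the sign of $X_i$ flips row and column $i$ of the weights. We call this the *sign symmetry*. In this appendix we fix $i$, put $y_\mu=\xi_i^\mu$ and ignore column $i$ of $X$. The method is the leave-one-out analysis of El Karoui (2018), adapted to the masked loss.

### A.1. Convexity

We claim that

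$$\mathcal L_i(w)\ge c\sqrt L\,\|w\|,\qquad cI\preceq\nabla^2\mathcal L_i\preceq CI\ \text{ on each ball }\|w\|\le C'\sqrt L. \tag{A.1}$$

For a unit vector $v$, let $S_\mu=y_\mu\sum_j\eta_j\xi_j^\mu v_j$ and $r_j=M^{-1}\sum_\mu y_\mu\xi^\mu_j$. Then $\|r\|\le C$ and $\|r\|_\infty\le C\epsilon_0$. Fix $s\le1/2$. Symmetrization and Khintchine's inequality give $\mathbb E|S_\mu|\ge c\,\mathbb E\|\eta\odot v\|$.

The variable $\|\eta\odot r\|^2$ has mean at most $Cs$ and variance at most $C\epsilon_0^2$. Therefore

$$\frac1M\sum_\mu\mathbb ES_\mu\le\mathbb E\,\|\eta\odot r\|\,\|\eta\odot v\|\le C\sqrt s\;\mathbb E\|\eta\odot v\|+C\sqrt{\epsilon_0}.$$

Also $\mathbb E\|\eta\odot v\|\ge s$. For $s$ in a small fixed interval and $\epsilon_0$ small, the average over $\mu$ of $\mathbb E(S_\mu)_-$ is thus at least $c$. Since $\psi(z)\ge z_-$, the first claim follows.

On the ball, $|X^\mu\cdot w|\le C$ for at least half of the patterns. For these, Chebyshev's inequality keeps the argument of $\psi$ bounded with probability close to $1$. For $s\in[\frac14,\frac34]$, the Paley–Zygmund inequality gives $S_\mu^2\ge c$ with probability at least $c$. Thus $v^\top\nabla^2\mathcal L_i\,v\ge c$. The upper bound follows from $\|X\|\le C$.

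As $\mathcal L_i(0)=M\log2$, the minimizer is unique and has norm at most $C\sqrt L$.

### A.2. Removing One Pattern

Let $t_j=y_\mu X_{\mu j}w_j$ and $S=\sum_j\eta_jt_j$. For a smooth $F$ with bounded derivatives, fixed $s$ and $k\ne l$, Taylor expansion gives

$$\begin{aligned}
\mathbb E[\eta_kF(S)]&=s\,\mathbb EF+s(1-s)t_k\,\mathbb EF'+O(t_k^2),\\
\mathbb E[\eta_k\eta_lF(S)]&=s^2\,\mathbb EF+s^2(1-s)(t_k+t_l)\,\mathbb EF'+O(t_k^2+t_l^2).
\end{aligned} \tag{A.2}$$

So the $\mu$-th term of Eq. (1) has gradient $-\theta X^\mu+O(L^{-1/2})$, where $\theta=-y_\mu\mathbb E[s\psi'(S)]$ is bounded.

Let $w$ be the minimizer and $\theta$ its value there. Let $w^\circ,H^\circ,X^\circ$ be the minimizer, Hessian and data without pattern $\mu$, and put $v=(H^\circ)^{-1}X^\mu$. Given the other patterns and $\eta$, each coordinate of $X^\circ(\eta\odot v)$ is a Rademacher sum of size $O(L^{-1/2})$. The gradient of the reduced loss at $w^\circ+\theta v$ therefore equals $\theta X^\mu$ up to an error

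$$C\,\mathbb E_\eta\|X^\circ(\eta\odot v)\|_4^2=O(L^{-1/2}).$$

By strong convexity,

$$w=w^\circ+\theta\,(H^\circ)^{-1}X^\mu+O(L^{-1/2}),\qquad\|X^\circ(w-w^\circ)\|_4^2=O(L^{-1/2}). \tag{A.3}$$

Burkholder's inequality, applied pattern by pattern, has two consequences.

**(a)** Each coordinate changes by $O(L^{-1/2})$ in Eq. (A.3), and has mean zero by the sign symmetry. Hence $w_k=O(1)$.

**(b)** Let $F$ be a function of one or two rows that changes by at most $C$ when a pattern is omitted from its definition. Suppose that its gradient is at most $C\sqrt L$ and its Hessian at most $C$ on the ball, also after this omission. By Eq. (A.3), its value at the minimizers changes by $O(1)$. Hence $F-\mathbb EF=O(\sqrt L)$.

Statement (b) applies to $\|w\|^2$, to inner products of rows, and to sums over $\mu$ of smooth functions of the stabilities and of $\|w\|^2/L$.

### A.3. An Auxiliary Problem

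Now write $\hat w$ for the minimizer of Eq. (1) and $\hat H$ for its Hessian. Set

$$\hat q=\|\hat w\|^2/L,\qquad \hat\Lambda=\lambda+\frac2L\sum_\mu\partial_q\ell(y_\mu X^\mu\cdot\hat w,\hat q).$$

Let $\bar q$ and $\bar\Lambda$ be their means. By (b), both fluctuate by $O(L^{-1/2})$. Also $\bar\Lambda\ge c$, because half of the stabilities are bounded. From now on, $w$ denotes the minimizer of

$$\sum_\mu\ell(y_\mu X^\mu\cdot w,\bar q)+\frac{\bar\Lambda}2\|w\|^2 .$$

Its Hessian is $H=X^\top DX+\bar\Lambda$, with $D=\operatorname{diag}(\ell'')$. Section A.2 applies to this problem with $\eta\equiv1$. We claim that

$$\|\hat w-w\|=O(1),\qquad\|\hat H-H\|_F=O(1). \tag{A.4}$$

By Lindeberg's argument and (a), replacing $S$ by a Gaussian changes $\mathbb EF(S)$ by $O(\|t\|_3^3)=O(L^{-1/2})$. Summed over $\mu$, the remainders in the first line of Eq. (A.2) have norm $O(\|\hat w\|_4^2/\sqrt L)=O(1)$. Since $2\partial_q\ell=\mathbb E[s(1-s)\psi'']$, the auxiliary loss has gradient $O(1)$ at $\hat w$. This proves the first bound.

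For the second, use the second line of Eq. (A.2). The terms linear in $t$ form a matrix of rank two and norm at most $C$. The remainders have entries $O((\hat w_k^2+\hat w_l^2)/L)$. On the diagonal, $s=s^2+s(1-s)$ produces the term $\hat\Lambda$, with errors $O(L^{-1/2})$. Finally, the coefficients $\ell''$ at $\hat w$ and at $w$ differ by $O(1)$ in Euclidean norm. All these contributions are $O(1)$ in Frobenius norm.

With $v=(H^\circ)^{-1}X^\mu$, Eq. (A.3) and Hölder's inequality give $Hv=(1+D_\mu X^\mu\cdot v)X^\mu+O(L^{-1/2})$. Thus

$$H^{-1}X^\mu=\frac{(H^\circ)^{-1}X^\mu}{1+D_\mu X^\mu\cdot v}+O(L^{-1/2}),\qquad\|H^{-1}-(H^\circ)^{-1}\|_F=O(1). \tag{A.5}$$

### A.4. Saddle Point Equations

Statement (b) also applies to $\operatorname{Tr}H^{-1}$. Take a subsequence along which $(\bar q,\bar\Lambda,\mathbb E\operatorname{tr}H^{-1})\to(q,\Lambda,\delta)$. Then $\Lambda,\delta>0$.

By (a) and the central limit theorem, $\phi^\mu=y_\mu X^\mu\cdot w^\circ$ tends in law to $\mathcal N(0,q)$. Taking the inner product of Eq. (A.3) with $y_\mu X^\mu$ shows that the stability is $\phi^\mu+a(\phi^\mu)+o(1)$, and that $\theta=y_\mu a(\phi^\mu)/\delta+o(1)$. By Eq. (A.4), the same holds for $\hat w$.

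By (b), the empirical law of the stabilities converges, and $\Lambda$ has the value given in Section 3. Stationarity tested against $w$, and the identity $\operatorname{tr}H^{-1}H\to1$ combined with Eq. (A.5), give

$$\delta\Lambda q=\alpha\,\mathbb E[a(\phi+a)]=\alpha(\mathbb Ea^2-pq),\qquad 1=\delta\Lambda+\alpha\,\mathbb E\frac{\delta\ell''}{1+\delta\ell''}=\delta\Lambda+\alpha p .$$

These are equivalent to Eq. (2), and they force $q>0$.

For uniqueness we use a scalar program of the kind found in Thrampoulidis et al. (2018). Let $z$ be standard normal. Minimize

$$\alpha\,\mathbb E\ell(\Delta,r^2)+\lambda r^2/2\qquad\text{over } r\ge0,\ \Delta\in L^2(z),\qquad\text{subject to }\sqrt\alpha\,\|\Delta-rz\|_{L^2}\le r .$$

The objective is strictly convex and the constraint is convex. A solution of Eq. (2) gives the Karush–Kuhn–Tucker point $r=\sqrt q$, $\Delta=rz+a(rz)$, with multiplier $r/\delta$. This point is unique, and it determines $\delta=-a/\ell'$. Theorem 1(1) follows.

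## Appendix B. Operator Norm Bounds

Let $w_i$ be the auxiliary rows, $z_i=Xw_i$, and $b_i^\mu=-\xi^\mu_i\ell'(\xi_i^\mu z_i^\mu,\bar q)/\bar\Lambda$. Stationarity gives $w_i=X^\top b_i$ off coordinate $i$. Up to signs, the $b_i^\mu$ are the embedding strengths of EL.

Let $B$ have columns $b_i/\sqrt L$, and let $J$ have rows $w_i/\sqrt L$. Then $J$ is $B^\top X$ with its diagonal removed. By Eq. (A.4), $\|\hat J-J\|_F=O(1)$.

### B.1. A Maximal Inequality

**Lemma B.1.** *Let $(F_u)_{u\in\mathcal U}$ be finitely many functions on a discrete cube with the uniform measure. Let $F^j$ denote $F$ with coordinate $j$ flipped. Then*

$$\mathbb E\max_u(F_u-\mathbb EF_u)\le C\sqrt{\mathsf V\log|\mathcal U|},\qquad \mathsf V=\mathbb E\max_u\sum_j(F_u-F_u^j)_+^2 .$$

*Proof.* We adapt the interpolation of Otto and Villani (2000). Let $P_u$ be the probability that $u$ is the maximizer. Let $\varrho_u$ be the density conditional on this event, evolved for time $t$ by independent resampling of the coordinates. Then $\sum_uP_u\varrho_u=1$ at all times.

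The Dirichlet form is $\mathcal E(F,\varrho)=\frac14\sum_j\mathbb E(F-F^j)(\varrho-\varrho^j)$. Put $\mathsf H=\sum_uP_u\,\mathbb E\varrho_u\log\varrho_u$. Then $\mathsf H(0)\le\log|\mathcal U|$, and the modified log-Sobolev inequality on the cube gives

$$-\dot{\mathsf H}=\sum_uP_u\,\mathcal E(\varrho_u,\log\varrho_u)\ge c\,\mathsf H.$$

The left side of the lemma equals $\int_0^\infty\sum_uP_u\mathcal E(F_u,\varrho_u)\,dt$. We have

$$\mathcal E(F,\varrho)\le\tfrac12\sum_j\mathbb E(F-F^j)_+(\varrho-\varrho^j)_+,\qquad(\varrho-\varrho^j)_+^2\le\varrho\,(\varrho-\varrho^j)\log(\varrho/\varrho^j).$$

By Cauchy–Schwarz, the integrand is at most $C\sqrt{\mathsf V}\sqrt{-\dot{\mathsf H}}\le-C\sqrt{\mathsf V}\,\frac d{dt}\sqrt{\mathsf H}$. Integrate in $t$. ∎

### B.2. Flipping One Entry

Let $\Delta_{\mu k}$ denote the change caused by flipping $\xi_k^\mu$. For a set $I$ of sites, let $B_I$ be the corresponding columns of $B$ and $\Theta=\|B_I\|$.

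**Lemma B.2.** *There is a random variable $\Upsilon$ with $\mathbb E\Upsilon\le C$ such that, for all $I$ and all unit vectors $u,v$,*

$$\sum_{\mu,k}(v\cdot\Delta_{\mu k}B_Iu)^2\le\frac CL(\Theta^2+\Upsilon).$$

*Proof.* We bound separately the change of $b_i$ for $i\ne k$ and for $i=k$.

*The case $i\ne k$.* Drop the index $i$, and let primes denote values after the flip. The entry $X_{\mu k}$ changes by $\epsilon=\pm2/\sqrt L$. By strong convexity, $\Delta w,\Delta z,\Delta b$ have norms at most $C(1+|w_k|)/\sqrt L$. With $\mathsf D=D/\bar\Lambda$,

$$\Delta b=-\mathsf D\Delta z+R,\qquad |R^\nu|\le C(\Delta z^\nu)^2,\qquad \Delta z=XX^\top\Delta b+\epsilon(b'^\mu X_k+w'_ke_\mu). \tag{B.1}$$

The matrix $(I+XX^\top\mathsf D)^{-1}=I-XH^{-1}X^\top D$ has bounded norm, and it maps $X_k$ to $\bar\Lambda XH^{-1}e_k$. By Eq. (A.5), the coordinates of $XH^{-1}e_k$ are $O(L^{-1/2})$. So are the coordinates $\nu\neq\mu$ of $XH^{-1}X^\mu$. Solving Eq. (B.1) for $\Delta z$, with $\|R\|=O(1/L)$, gives

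$$\|\Delta z_{-\mu}\|_4=O(L^{-3/4}), \tag{B.2}$$

where the subscript $-\mu$ means that coordinate $\mu$ is omitted.

Put $\tilde v_i=(I+XX^\top\mathsf D_i)^{-1}v$ and $\tilde p_i=X^\top\mathsf D_i\tilde v_i$. Both have norm at most $C$. Solving Eq. (B.1) for $\Delta b$ gives

$$v\cdot\Delta b_i=-\epsilon\big[b_i^\mu\,\tilde p_{ik}+w_{ik}(\mathsf D_i\tilde v_i)^\mu\big]+E_i,$$

$$|E_i|\le\frac CL(1+|w_{ik}|)|\tilde p_{ik}|+\frac CL(1+w_{ik}^2)|\tilde v_i^\mu|+C\|\Delta z_{i,-\mu}\|_4^2 .$$

Multiply each term by $u_i/\sqrt L$, sum over $i\in I$, square, and sum over $\mu,k$.

- For the first main term, use $\sum_\mu(\sum_iu_i\tilde p_{ik}b_i^\mu)^2\le L\Theta^2\sum_iu_i^2\tilde p_{ik}^2$. The total is at most $C\Theta^2/L$.
- For the second, sum over $k$ first. The rows of $J$ in $I$ form a matrix of norm at most $C(1+\Theta)$, so the total is at most $C(1+\Theta^2)/L$.
- For the first error term, use Cauchy–Schwarz in $i$ and $\sum_{i\in I}w_{ik}^2\le CL(1+\Theta^2)$. The total is again at most $C(1+\Theta^2)/L$.
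- By Cauchy–Schwarz, the other two error terms give at most $C/L$ times
$$L^{-2}\sum_{i,k}(1+w_{ik}^4)+\sum_{\mu,k}\sum_{i\ne k}\|\Delta_{\mu k}z_{i,-\mu}\|_4^4 .$$
This has bounded mean, by (a) and Eq. (B.2).

*The case $i=k$.* Only the label $y_\mu$ changes. Eq. (B.1) holds with $\epsilon=0$, except that now $|R^\mu|\le C$. Hence

$$|v\cdot\Delta b_i|\le C|\tilde v_i^\mu|+C\|\Delta z_{i,-\mu}\|_4^2.$$

Applying Eq. (A.3) for both labels gives $\|\Delta z_{i,-\mu}\|_4\le C\|X^\circ(H^\circ)^{-1}X^\mu\|_4+O(L^{-1/2})$. The norm on the right is a convex Lipschitz function of $X^\mu$ with mean at most $CL^{-1/4}$. By Talagrand's inequality it exceeds its mean by $O(L^{-1/2})$. So $\max_i\sum_\mu\|\Delta_{\mu i}z_{i,-\mu}\|_4^4$ has bounded mean. This case contributes at most $C/L$ times one plus that maximum.

Let $\Upsilon$ be one plus the sum of the quantities of bounded mean found above. ∎

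### B.3. The Bounds

Let $|I|\le\eta L$, where $\eta$ is now a small constant. Apply Lemma B.1 to $F_u=\|B_Iu\|$, with $u$ in a $\frac12$-net of the unit sphere. The sign symmetry gives $\mathbb E\,b_i\cdot b_j=0$ for $i\ne j$, so $\mathbb EF_u\le C$. Lemma B.2, with $v$ the direction of $B_Iu$, bounds the one-sided differences. It also bounds the Efron–Stein sum for $\Theta$. Thus

$$\mathbb E\Theta\le C+C\sqrt\eta\,(1+\mathbb E\Theta^2)^{1/2},\qquad\operatorname{Var}\Theta\le\frac CL(1+\mathbb E\Theta^2),$$

with $C$ independent of $\eta$. For small $\eta$ these inequalities force $\mathbb E\Theta^2\le C$. Covering the sites with finitely many such sets, we obtain

$$\mathbb E\|B\|^2\le C,\qquad\mathbb P(\|B\|\le C)\to1. \tag{B.3}$$

In particular, $\|\hat J\|$ is bounded in probability.

We also need triangular parts. Let $\hat J_I^\triangle$ be the strictly lower triangular part of $\hat J$ restricted to an interval $I$. For any $\eta\in(0,1]$,

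$$\varpi(\eta):=\max_{|I|\le\eta L}\|\hat J_I^\triangle\|\quad\text{satisfies}\quad\mathbb E\,\varpi(\eta)\le C\sqrt\eta+o(1). \tag{B.4}$$

To prove this, take unit vectors $u,v$ supported on disjoint intervals of length at most $n$. The function $F=u^\top Jv=Xv\cdot Bu$ has mean zero, and

$$\Delta_{\mu k}F=Xv\cdot\Delta_{\mu k}Bu\pm2L^{-1/2}v_k\,(Bu+\Delta_{\mu k}Bu)^\mu .$$

Lemma B.2, used with $Xv$ and with each $e_\mu$, bounds the sum of squares by $C(\|B\|^2+\Upsilon)/L$. By Lemma B.1 and a net, the largest norm of such an off-diagonal block of $J$ has mean at most $C\sqrt{(n+\log L)/L}$.

Bisecting $I$ repeatedly writes $J_I^\triangle$ as a sum, over dyadic scales, of direct sums of these blocks. Summing over the scales proves Eq. (B.4) for $J$. By exchangeability, the entries of $\hat J-J$ within distance $\eta L$ of the diagonal have expected sum of squares at most $C\eta$. This proves it for $\hat J$.

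## Appendix C. The Limit of the Weight Matrix

### C.1. The Effect of One Pattern

Let $N$ have columns $(z_i+d\,b_i)/\sqrt L-\gamma X_i$. Since $z_i=XX^\top b_i-(X_i\cdot b_i)X_i$,

$$(XX^\top+d)B=N+\gamma X+X\operatorname{diag}(X_i\cdot b_i/\sqrt L).$$

By Appendix A.4, $X_i\cdot b_i/\sqrt L\to\alpha\bar a/\kappa$. Using $\gamma+\alpha\bar a/\kappa=\gamma/\kappa$ and $Q(Q+d)^{-1}=I-\kappa\Pi$, we get

$$\big\|J-\gamma(I-\Pi)-N^\top X(Q+d)^{-1}\big\|_F=o(\sqrt L). \tag{C.1}$$

Remove the pattern $\xi=\xi^\mu$. Extend each $H_i^{-1}$ by a zero row and column $i$, and define

$$P_i=(I-dD_i/\Lambda)XH_i^{-1},\qquad t_i=P_i^\circ X^\mu .$$

We claim that $t_i\cdot t_j\to0$ for $i\ne j$. By concentration of quadratic forms, it suffices to show that $\operatorname{tr}P_i^\top P_j\to0$.

Since $d/\Lambda=\delta(1-p)/p$, we have $g'=(1-d\ell''/\Lambda)/(1+\delta\ell'')$. Applying Eq. (A.5) to each row of $P_i$ and $P_j$ gives

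$$\operatorname{tr}P_i^\top P_j=\operatorname{tr}(H_i^{-1}H_j^{-1})\;\frac1L\sum_\nu g'(\phi_i^\nu)g'(\phi_j^\nu)+o(1).$$

By (b) and the sign symmetry, $w_i\cdot w_j=O(\sqrt L)$. So $\phi_i^\nu$ and $\phi_j^\nu$ are asymptotically independent. By (b) again, the average tends to $\alpha(\mathbb Eg')^2=0$, which proves the claim.

It follows that, for bounded $\theta_i$, the matrix with rows $\theta_it_i/\sqrt L$ has operator norm $o(1)$. Indeed, the fourth power of its norm is at most $CL^{-2}\sum_{i,j}(t_i\cdot t_j)^2$.

Let $v_i=(H_i^\circ)^{-1}X^\mu$. Then $(X^{\circ\top}D_i^\circ X^\circ+\bar\Lambda)v_i=X^\mu+O(L^{-1/2})e_i$. Rearranging, with $\kappa=\delta\Lambda$, gives

$$v_i=\delta\,\Pi^\circ X^\mu+(Q^\circ+d)^{-1}X^{\circ\top}t_i+o(1).$$

By Eqs. (A.3) and (A.4), the true row changes by $\mathbf a_iv_i/\delta+o(1)$. The $o(1)$ errors converge in mean square, so together they contribute $o(1)$ to the Frobenius norm of the change in $\hat J$. The terms containing $t_i$ contribute $o(1)$ in operator norm. This proves Eq. (4).

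In the same way, the coordinates $\nu\ne\mu$ of $z_i+d\,b_i$ change by $\theta_it_i+o(1)$. Coordinate $\mu$ equals $\xi_ig(\phi_i^\mu)+o(1)$, because $1+d/\kappa=1/p$. Therefore

$$\|N_{-\mu}-N^\circ\|=o(1),\qquad N^\mu=L^{-1/2}\,\xi\odot\big(g(\xi\odot J^\circ\xi)-\gamma\big)+o(1). \tag{C.2}$$

### C.2. Freeness from All Diagonal Matrices

Consider an algebra of sequences of $L\times L$ matrices, containing $I$ and closed under transposition. Call it *free* if each element $A$ has bounded norm and a limit $\mathsf t(A)=\lim\operatorname{tr}A$, and if

$$\sup_{D_2,\dots,D_n}\frac1L\sum_i\big|(A_1D_2A_2\cdots D_nA_n)_{ii}\big|\to0\qquad\text{whenever }\mathsf t(A_1)=\dots=\mathsf t(A_n)=0. \tag{C.3}$$

The supremum is over traceless diagonal matrices of norm at most $1$.

**Lemma C.1.** *Every subsequence has a further one along which the algebra generated by $X^\top X$, $X^\top N$, $N^\top N$, $\Pi$, $J$ and $\hat J$ is free, in probability, with deterministic $\mathsf t$.*

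*Proof.* By polynomial approximation of $\Pi$ and Eqs. (A.4), (B.3) and (C.1), it suffices to treat the first three generators. Condition on the event $\|X\|,\|B\|\le C$, which is invariant under permutations of the sites. For two data sets in this event, strong convexity gives

$$\|w_i-w_i'\|\le C\big(\|(X-X')w_i\|+\|(X-X')^\top b_i\|+\sqrt L\,\|X_i-X_i'\|\big).$$

Summing the squares over $i$ gives $\|B-B'\|_F+\|N-N'\|_F\le C\|X-X'\|_F$. So $\operatorname{tr}(D_1A_1\cdots D_nA_n)$ changes by at most $C\sqrt h/L$ between data sets at Hamming distance $h$.

By concentration for the Hamming distance, this trace deviates from its mean by $\epsilon$ with probability at most $e^{-c(\epsilon)L^2}$. A net of size $e^{C(\epsilon)L}$ makes the concentration uniform over all diagonal $D_l$ of norm at most $1$.

Pass to a subsequence along which the mean traces of all words converge. It remains to show that $L^{-1}\sum_i|\mathbb EU_{ii}|\to0$ for $U=A_1D_2\cdots D_nA_n$ with deterministic traceless $D_l$. We use induction on $n$. The case $n=1$ follows from exchangeability.

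Let $U^{ij}$ be obtained by exchanging entries $i$ and $j$ in every $D_l$. Then $\mathbb EU_{jj}=\mathbb EU^{ij}_{ii}$. With $U_l=A_1D_2\cdots A_l$, telescoping gives

$$|U^{ij}_{ii}-U_{ii}|\le C\sum_{l<n}\big(|(U_l)_{ii}|+|(U_l)_{ij}|\big).$$

The average over $i,j$ vanishes, by induction and by $\sum_j(U_l)_{ij}^2\le C$. Thus $\mathbb EU_{ii}$ is close to $\mathbb E\operatorname{tr}U$ on average.

Finally, write $\operatorname{tr}U=\operatorname{tr}(D_nA_nA_1D_2\cdots A_{n-1})$, and split $A_nA_1$ into a constant and a centered part. Both pieces vanish by induction, or because $\operatorname{tr}D_2=0$ when $n=2$. ∎

### C.3. State Evolution

The next lemma is the state evolution of orthogonal message passing (Ma and Ping, 2017; Dudeja et al., 2023), under the hypothesis (C.3). We prove it by Stein's method with Gaussian interpolation, as in Chatterjee (2009).

Give each site an independent copy of $\vartheta=(\xi,\zeta,T)$. Its components are independent: a uniform sign, a standard logistic variable, and a uniform variable on $[0,1]$.

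**Lemma C.2.** *Let $A_k$ belong to a deterministic free algebra, with $\mathsf t(A_k)=0$, and let*
$$z^k=A_kF_k(\vartheta,z^1,\dots,z^{k-1}).$$
*Suppose each $F_k$ acts sitewise, is odd in $(\xi,\zeta,z)$, and satisfies $|F_k|\le C(1+\|z\|)$. Let $Z$ be centered Gaussian and independent of $\vartheta$, with $\mathbb EZ_kZ_l=\mathsf t(A_k^\top A_l)\,\mathbb EF_kF_l$. Assume that $F_k$ is almost surely continuous at $(\vartheta,Z)$ and that $\mathbb EF_kZ_l=0$ for $l<k$.*

*Then the empirical law of $(\vartheta,z^1,\dots,z^n)$ tends to the law of $(\vartheta,Z)$, in $W_2$ and in probability. Moreover, for every $A$ in the algebra,*

$$\langle F_k,AF_l\rangle\to\mathsf t(A)\,\mathbb EF_kF_l. \tag{C.4}$$

*Proof.* First let $\vartheta$ be standard Gaussian, and let the $F_k$ have bounded first and second derivatives, with $\mathbb E\,\partial_{z_l}F_k=0$. We use induction on $n$.

The iterates are Lipschitz in $\vartheta$, and centered by oddness. Hence their coordinates are sub-Gaussian and their empirical averages concentrate. The Jacobian $\nabla z^k$ is a sum of words $A_kDA_lD\cdots AD$, with bounded diagonal factors $D$. By induction, all these factors except the last have trace $o(1)$.

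Let $\vartheta^t$ be a Gaussian copy with correlation $t$. For a smooth sitewise function $\varphi(\vartheta,z)$ with bounded derivatives, the Gaussian covariance identity gives

$$\mathbb E\langle z^k,\varphi\rangle=\int_0^1\mathbb E\operatorname{tr}\Big[\nabla z^k(\vartheta^t)^\top\Big(\operatorname{diag}(\partial_\vartheta\varphi)+\sum_l\operatorname{diag}(\partial_l\varphi)\nabla z^l\Big)\Big]dt ,$$

with a sum over the components of $\vartheta$ understood. By Eq. (C.3), the first term vanishes, and each $\operatorname{diag}(\partial_l\varphi)$ may be replaced by its normalized trace. Therefore

$$\mathbb E\langle z^k,\varphi\rangle=\sum_l\mathbb E\langle1,\partial_l\varphi\rangle\;\mathbb E\langle z^k,z^l\rangle+o(1).$$

The same identity and Eq. (C.3) give $\mathbb E\langle F_k,AF_l\rangle\to0$ when $\mathsf t(A)=0$. Taking $A=A_k^\top A_l-\mathsf t(A_k^\top A_l)$ identifies $\mathbb E\langle z^k,z^l\rangle$. Every limiting law thus satisfies the Stein equation that characterizes the law of $(\vartheta,Z)$.

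In general, write $\vartheta$ as an almost everywhere continuous function of a Gaussian vector, respecting the oddness. Suppose $z^1,\dots,z^{k-1}$ can be approximated arbitrarily well by smooth schemes. Choose a maximal linearly independent subfamily of $Z_1,\dots,Z_{k-1}$. Approximate $F_k$ in $L^2$ by a smooth odd function of this subfamily and of the Gaussian vector.

The mean $z$-derivatives of the approximation are small, because $F_k$ is orthogonal to the subfamily. They stay small when the covariance is slightly perturbed, so subtracting a small linear function removes them. Since $A_k$ is bounded, $z^k$ is approximated too.

Eq. (C.4) follows by appending the iterate $(A-\mathsf t(A))F_l$. ∎

We apply this lemma conditionally on matrices independent of $\vartheta$. This is justified by restricting to an event of probability close to $1$ on which the norms are bounded, and passing to subsequences.

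### C.4. Identification of the Traces

Apply Lemma C.2 to the data without pattern $\mu$, with $F_1=\xi$, $A_1=J^\circ$ and $F_2=\xi\,(g(\xi z^1)-\gamma)$. Here $\mathbb EZ_1^2=q$, and $\mathbb EF_2Z_1=0$ because $\mathbb Eg'=0$. Eqs. (C.2) and (C.4) give

$$X^\mu\cdot A^\circ X^\mu\to\mathsf t(A),\qquad N^\mu\cdot A^\circ N^\mu\to\omega^2\mathsf t(A),\qquad X^\mu\cdot A^\circ N^\mu\to0. \tag{C.5}$$

For $U,U'\in\{X,N\}$ and a word $A$ in the first three generators and their transposes,

$$\operatorname{tr}(U^\top U'A)=\frac1L\sum_\mu U'^\mu\cdot AU^\mu .$$

By Eq. (C.2), each factor of $A$ equals its reduced version, plus the rank-one term from row $\mu$, plus $o(1)$ in operator norm. Expanding and using Eq. (C.5) expresses the limiting trace of each word through those of shorter words.

Independent Gaussian matrices $X$ and $N$, with entry variances $1/L$ and $\omega^2/L$, obey the same recursion. So the limits coincide and do not depend on the subsequence. In the Gaussian model, $N^\top X(Q+d)^{-1}$ has the law of $\omega\Gamma Y$ given $X$. With Eq. (C.1), this completes the proof of Theorem 1.

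## Appendix D. A Fixed Number of Steps

In this appendix all matrices are computed without the target, and $J$ stands for $\hat J^\circ$.

### D.1. Generating Functions

There is a unique formal series $R(z)$, the R-transform, such that

$$S(z)=\big(I-z(J-R(z))\big)^{-1}\quad\text{satisfies}\quad\mathsf t(S(z))=1 .$$

Write $R=\gamma(1-\pi)$, and let $S_0=(I+\gamma z(\Pi-\pi))^{-1}$. We compute in the model (3) with Wick's rule for non-crossing pairings (Mingo and Speicher, 2017).

Words containing $\Gamma$ but not $\Gamma^\top$ have vanishing trace. Hence $\mathsf t(S_0)=1$ and $\mathsf t(\Pi S)=\mathsf t(\Pi S_0)=\pi$.

For $e$ near $d$, the Marchenko–Pastur law says that $\mathsf g=\mathsf t((Q+e)^{-1})$ solves $(1-e\mathsf g)(1+\mathsf g)=\alpha\mathsf g$. At $e=d$ this gives $\mathsf g=\kappa/d$, so $\pi(0)=1$. Now take

$$e=d+\frac{\gamma zd}{\kappa(1-\gamma z\pi)}.$$

The identity $\mathsf t(\Pi S_0)=\pi$ becomes $\mathsf g=\kappa\pi(1-\gamma z\pi)/d$, and so $1-e\mathsf g=(1-\gamma z\pi)(1-\kappa\pi)$. Therefore

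$$(1-\kappa\pi)(d/\kappa+\pi-\gamma z\pi^2)=\alpha\pi .$$

Since $(1-\kappa)(1+d/\kappa)=\alpha$, this is Eq. (5).

Let primes denote evaluation at a second variable $z'$, and write $[F]=(F(z)-F(z'))/(z-z')$. For a function $U$ of $Q$, define

$$\mathsf n=\mathsf t(S_0S_0'),\qquad\mathbb A(U)=\mathsf t(US_0S_0')/\mathsf n .$$

Insert $U=S_0^{-1}$ and $U=\Pi S_0^{-1}$, and their primed versions. Solving the resulting linear equations gives

$$\mathbb A(\Pi)=[z\pi],\qquad\frac1{\mathsf n}=1+\gamma zz'[\pi],\qquad\mathbb A(\Pi^2)=[z\pi^2]-\frac{[\pi]}\gamma .$$

Using $Y^2=(\kappa/d)(\Pi-\kappa\Pi^2)$ and Eq. (5), we deduce

$$\mathbb A\big((\Pi-\pi)(\Pi-\pi')\big)=-[\pi]/\gamma,\qquad\mathbb A(Y^2)=[1/\pi]/\gamma. \tag{D.1}$$

Expand $S=\sum_n(z\omega)^nS_0(\Gamma YS_0)^n$. In $S^\top US'$ only the nested pairing survives, so

$$\mathsf t(S^\top US')=\frac{\mathsf t(US_0S_0')}{1-zz'\omega^2\,\mathsf t(Y^2S_0S_0')}=\frac{\mathbb A(U)}{1-zz'\mathsf K}, \tag{D.2}$$

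where

$$\mathsf K=-\gamma[\pi]+\frac{\omega^2}\gamma[1/\pi]=\sum_{n,n'}q_{n+n'}z^nz'^{n'} .$$

The series $\Phi=(S-I)/z$ has coefficients with $\mathsf t=0$. By Eq. (D.2), $\mathsf t(\Phi^\top\Phi')=\mathsf K\,\mathsf t(S^\top S')$.

### D.2. The Induction

The reduction to traceless matrices used here is in the spirit of Liu and Ma (2024). Generate the order of the sites from the variables $T_i$. Generate each token as $\operatorname{sign}((\hat Jx)_i+\tau\zeta_i)$. Up to $o(L)$ sites, step $k$ reveals those with $s_k<T_i\le s_{k+1}$.

Let $\mathbf x=(x_*,x_0,x_1,\dots)$ list the target $x_*=\xi$ and the successive states. Define

$$\boldsymbol\phi=(J-R(G))\mathbf x,\qquad\mathbf F=\mathbf x-G\boldsymbol\phi ,$$

where $J$ acts on sites and $G$ on step indices. Since $G$ is nilpotent, we have exactly

$$\mathbf x=S(G)\mathbf F,\qquad\boldsymbol\phi=\Phi(G)\mathbf F. \tag{D.3}$$

We prove by induction that, up to errors of norm $o(\sqrt L)$:

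- each $\phi_k$ is a linear combination of iterates of Lemma C.2, and their limiting covariance is $\Sigma$;
- each state is given by
$$x_{k+1}=x_k+\mathbf 1\{s_k<T\le s_{k+1}\}\operatorname{sign}\big(\phi_k+\beta^{(k)}\xi\,a(\xi\phi_*)+\rho^{(k)}\xi+\tau\zeta\big). \tag{D.4}$$

The induction starts from $\phi_*=J\xi$ and $x_0=\xi\,\mathbf 1\{T\le s_0\}$.

Suppose the claims hold up to $x_k$. The Gram matrix of $x_*,\dots,x_k$ then tends to $\mathsf C$. By Eqs. (8) and (D.4), $G$ is the matrix of mean derivatives of $\mathbf x$ with respect to $\boldsymbol\phi$. Gaussian integration by parts shows that $F_*,\dots,F_k$ are orthogonal to all the Gaussian iterates. They are also odd, so they are admissible in Lemma C.2. By Eq. (D.3), $\phi_k$ is a linear combination of new iterates.

Let $\mathsf C^F$ be the limiting Gram matrix of $\mathbf F$. Let $z$ act by left multiplication with $G$, and $z'$ by right multiplication with $G^\top$. Eqs. (C.4) and (D.3) give

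$$\mathsf C=\mathsf t(S^\top S')\,\mathsf C^F,\qquad\operatorname{Cov}(\boldsymbol\phi)=\mathsf t(\Phi^\top\Phi')\,\mathsf C^F=\mathsf K\,\mathsf C=\Sigma .$$

The Gaussians are independent of $\xi$, so $\mathsf C^F_{l*}=\mathsf C_{l*}$. Therefore

$$\langle\xi,\Pi x_k\rangle\to(\pi(G)\mathsf C)_{k*}=\beta^{(k)} .$$

On a site still masked at step $k$, the states $x_0,\dots,x_k$ vanish. There, $(R(G)\mathbf x)_k=R(G)_{k*}\,\xi=\rho^{(k)}\xi$. By Eq. (4), the true field on these sites is

$$\hat Jx_k=\phi_k+\rho^{(k)}\xi+\beta^{(k)}\xi\,a(\xi\phi_*)+o(\sqrt L).$$

By Section D.3, its limiting law has no atoms, also at $\tau=0$. The error thus changes only $o(L)$ signs, which proves Eq. (D.4). Multiplying that equation by $\xi$ and averaging gives the update of $m^{(k)}$, and hence Theorem 2.

### D.3. Nondegeneracy

We show that for each $\epsilon>0$ there is $c_\epsilon>0$, independent of the schedule and of $\tau$, such that

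$$V-r^2/q\ge c_\epsilon\qquad\text{whenever }s_k\le1-\epsilon. \tag{D.5}$$

The argument uses only the induction up to $x_k$. By Eqs. (D.1)–(D.3), $\Sigma$ is the sum of the limiting Gram matrices of $\gamma(\Pi-\pi(G))\mathbf x$ and of $\omega Y\mathbf x$. Since $Y^2\succeq cQ$, taking $t=r/q$ gives

$$V-r^2/q\ge c\lim L^{-1}\|X(x_k-t\xi)\|^2 .$$

Fix $\xi$. Let $x\in\{0,\pm1\}^L$ have at least $s_0L/2$ nonzero entries and at least $\epsilon L/2$ zeros. Then $v=x-t\xi$ satisfies $\|v\|^2\ge c_\epsilon L(1+t^2)$ and $\|v\|_\infty\le1+|t|$. For fixed $\theta>0$ and large $L$, the Berry–Esseen theorem gives $\mathbb P(|X^\mu\cdot v|\le\theta)\le C_\epsilon\theta$.

Choose $\theta$ small. The probability that half of the rows satisfy this inequality is then at most $4^{-L}$. A union bound over the $3^L$ choices of $x$ proves Eq. (D.5).

## Appendix E. Step-by-Step Retrieval

### E.1. The Continuous Limit

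Choose $\mathsf r\ge1$ with $|\pi_n|+|q_n|\le C\mathsf r^n$. Use the norm $\sum_n\mathsf r^n(|m_n|+|u_n|+|v_n|)$, for which the maps in Eq. (12) are bounded and linear. For a schedule, define

$$m_n^{(k)}=(G^n\mathsf C)_{k*},\qquad u_n^{(k)}=(G^n)_{k*},\qquad v_n^{(k)}=\sum_{j+l=n}\big(G^j\mathsf C(G^\top)^l\big)_{kk}.$$

Then Eq. (10) coincides with Eq. (12).

Let $U_n=(G^n\mathbf x)_k$ in the limiting single-site process. From step $k$ to step $k+1$, and for $n\ge1$, it changes by $\epsilon_k(\chi U_{n-1}+\chi_*\mathbf 1_{n=1}\xi)$. The increment of $U_0$ is orthogonal to all earlier states. It has second moment $\epsilon_k$, and inner product $\epsilon_k\bar f$ with $\xi$.

Now $m_n=\mathbb E\,\xi U_n$, $v_n=\sum_{j+l=n}\mathbb EU_jU_l$, and $u_n$ is the coefficient of $x_*$ in $U_n$. It follows that $m_n$ and $u_n$ obey the Euler scheme for Eq. (11) exactly. The variables $v_n$ obey it up to products of two increments.

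On $s\le1-\epsilon$, Eq. (D.5) gives $0\le\chi\le C_\epsilon$ and $|\chi_*|\le C_\epsilon|\beta|$. Grönwall's inequality then bounds, in turn, $(m_n)$, $(u_n)$, $(v_n)$ and $\sum_n\mathsf r^n\|U_n\|_{L^2}$. So the error in each Euler step has norm $O(\epsilon_k^2)$.

On bounded subsets of $\{V-r^2/q\ge c\}$, Gaussian smoothing makes the averages (8) Lipschitz, uniformly in $\tau\ge0$, and continuous in $\tau$. The Euler schemes therefore converge to the unique solution of Eq. (11) on $[s_0,1-\epsilon]$, and this solution is continuous in $\tau$. Since $|\dot m_0|\le1$, we can let $\epsilon\to0$. This proves the existence statement and part 2 of Theorem 3.

### E.2. From Blocks to Single Tokens

Fix $\tau>0$. The order is independent of the data, so we may take it to be $1,\dots,L$. We couple the step-by-step law with the law of a fine schedule, one short window at a time. We use the following result.

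**Theorem** (Anari et al., 2024, Theorem 2). *There are absolute constants $c_1,c_2>0$ with the following property. Let $P\propto e^{\mathcal H}$ on $\{\pm1\}^n$. Suppose that the Hessian of the multilinear extension of $\mathcal H$ has operator norm at most $b\le c_1$ at every vertex. Then the Glauber dynamics of $P$ has spectral gap at least $1/((1+c_2b)n)$.*

Testing on linear functions gives $\operatorname{Cov}(P)\preceq(1+c_2b)I$. The same bound holds for every linear tilt of $P$, since tilting does not change the Hessian.

Given the earlier tokens, the step-by-step law on an interval $I$ has

$$\mathcal H(x)=\sum_{j\in I}(x_jh_j-\log\cosh h_j),\qquad h=h^0+Ax,\qquad A=\hat J_I^\triangle/2\tau .$$

For $k\ne l$, the entry of its multilinear Hessian is

$$A_{kl}+A_{lk}-\sum_jA_{jk}A_{jl}\,\mathbb E\operatorname{sech}^2(h_j+A_{jk}t_k+A_{jl}t_l),$$

where the $t_k$ are independent and $x_k+t_k$ is uniform on $[-1,1]$.

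Write $\operatorname{sech}^2h=\mathbb Ee^{\mathrm i\theta h}$, where $\theta$ has exponential tails. The last sum is then an off-diagonal entry of $\mathbb E_\theta\,\tilde A^\top\operatorname{diag}(e^{\mathrm i\theta h})\tilde A$, with $\tilde A_{jk}=A_{jk}\,\mathbb Ee^{\mathrm i\theta A_{jk}t_k}$. Since $|\tilde A_{jk}-A_{jk}|\le2|\theta|A_{jk}^2$, Schur's test gives $\|\tilde A\|\le\|A\|+2|\theta|\|A\|^2$. So the Hessian has norm at most $C\|A\|$ when $\|A\|\le1$.

By Eq. (B.4), we can choose $\eta$ so small that, with probability as close to $1$ as we wish, the covariance bound holds on every window of length at most $\eta L$. This is true for every past and every tilt.

For such a window law $P$, any law $P'$ and any $t>0$,

$$W_2(P',P)\le2\sqrt{L/t}+C_t\sqrt{\operatorname{KL}(P'\|P)}. \tag{E.1}$$

This follows from the stochastic localization argument of El Alaoui et al. (2022). Let $y_t=tx+\mathsf B_t$, with $x\sim P'$ and $\mathsf B$ a Brownian motion. Then $dy=\mathsf m_{P'}(y)\,dt+d\bar{\mathsf B}$, where $\mathsf m_{P'}(y)$ is the mean of $P'$ tilted by $e^{y\cdot x}$ and $\bar{\mathsf B}$ is a Brownian motion. Girsanov's theorem and data processing give

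$$\int_0^t\mathbb E\|\mathsf m_{P'}(y)-\mathsf m_P(y)\|^2\le2\operatorname{KL}(P'\|P).$$

Drive the corresponding process $\tilde y$ for $P$ with the same $\bar{\mathsf B}$. The covariance bound makes $\mathsf m_P$ Lipschitz, so Grönwall's inequality gives $\mathbb E\|y_t-\tilde y_t\|^2\le C_t\operatorname{KL}(P'\|P)$. The variables $y_t/t$ and $\tilde y_t/t$ are within $\sqrt{L/t}$ of $P'$ and $P$ in $W_2$. This proves Eq. (E.1).

Now let $P'$ be the window law of a schedule with mesh less than $\epsilon$, given a past $x'$. Let $P$ be the step-by-step law given a past $x$. On the same window configuration, their field vectors differ by at most $\varpi(1)\|x-x'\|+\varpi(\epsilon)\sqrt L$. The chain rule for relative entropy gives

$$\operatorname{KL}(P'\|P)\le C\tau^{-2}\big(\varpi(1)^2\|x-x'\|^2+\varpi(\epsilon)^2L\big).$$

Apply Eq. (E.1) successively to the $\lceil1/\eta\rceil$ windows, whose number does not depend on $\epsilon$. Choose the values of $t$ backwards, starting from the last window, and then take $\epsilon$ small. By Eq. (B.4), with probability close to $1$ the two full trajectories can be coupled so that they differ on an arbitrarily small expected fraction of the sites.

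For a fixed fine schedule, Theorem 2 and Section E.1 show that $m^L$ is uniformly close to $m_0$. The coupling transfers this to step-by-step retrieval. Applied once more, it transfers it to any schedules whose mesh tends to $0$. This proves part 1 of Theorem 3. ∎
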